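# Tight Complexity of SVRG-Type Algorithms with Mean-Square Bounded Gradient Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for stochastic conjugate gradient algorithms with variance reduction assume that the norm of the SVRG gradient estimate decreases at every step. We determine the cost of a weaker requirement: the mean square of each estimate is at most a constant multiple of the squared initial gradient norm. We consider all span methods with $m$ inner steps per outer loop, a fresh minibatch of size $b$ for each estimate, and a snapshot taken at an independently chosen inner index. For $n$ smooth strongly convex components with condition number $\kappa$, in unrestricted dimension and with $m\ge2$ and $mb\le n$, the optimal number of outer loops for a constant-factor reduction of the gradient is
$$\Theta\Big(1+\sqrt{\kappa/b}+\big(\kappa^2/(mb^2)\big)^{1/3}+\kappa^{2/3}/m\Big).$$
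With the best $m$ and $b$, the optimal number of component gradients is $\Theta(n+n^{2/3}\kappa^{5/9}+n^{1/2}\kappa^{2/3})$. For $\kappa=n^a$ with $3/5<a<3/2$, every such method is therefore polynomially slower than plain SVRG in the worst case. For $\kappa\ge n^{3/2}$, the optimal batch size is of order $\sqrt n$.

*2020 Mathematics Subject Classification.* 90C25, 90C15, 90C60, 65K05.

*Key words and phrases.* variance reduction, stochastic conjugate gradient, finite sums, lower bounds, minibatch size.

## 1. Introduction

We study the finite sum problem
$$\min_{w\in\mathbb R^d}\ \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w), \tag{1.1}$$
whose components are smooth and strongly convex with condition number $\kappa$. The stochastic variance reduced gradient method (SVRG) of Johnson and Zhang [6] solves it with $O((n+\kappa)\log(1/\varepsilon))$ component gradients. Nitanda [12] combined minibatch SVRG with Nesterov's momentum. Katyusha [1] and its loopless version [9] lower the factor $n+\kappa$ to $n+\sqrt{n\kappa}$. Lower bounds that match up to logarithms are given in [13, 4].

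Jin *et al.* [5] inserted the SVRG estimate $g_t$ into the Fletcher–Reeves method, and Yimer, Kumam and Chaipunya [14] added a spectral parameter. Both analyses assume that $\|g_t\|^2\le\mu\|g_{t-1}\|^2$ for some $\mu<1$. Theorem 4.2 of [14] then states a contraction factor $\xi=O(1/m)$ per outer loop, where $m$ is the number of inner steps. The batch size does not appear in this factor, and the experiments set it to $\sqrt n$. This raises the question of how fast an algorithm of this form can be, with any directions and step sizes, if its estimates are not allowed to grow.

The lower bounds in [13, 4] place no restriction on the estimates. Methods for making the gradient small [7, 15] are designed to control it at the output point. Mohammadi, Samuelson and Jovanović [10] quantify the transient growth of the iterates of particular deterministic accelerated methods. The closest lower bound technique is that of Carmon *et al.* They obtain the exponent $2/3$ for ball optimization oracles [2], and for the maximum of many losses by hiding the links of a chain in separate components [3].

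We show that the answer is governed by
$$T=1+\sqrt{\frac{\kappa}{b}}+\Big(\frac{\kappa^2}{mb^2}\Big)^{1/3}+\frac{\kappa^{2/3}}{m}, \tag{1.2}$$
where $b$ is the batch size. Our results concern the span methods of Definition 2.1, which draw each minibatch after fixing the point at which it is used. Among those whose estimates are bounded in mean square by a constant multiple of $\|\nabla\phi(w_0)\|^2$, the following holds.

- For $m\ge2$ and $mb\le n$, every method needs $\Omega(T)$ outer loops in the worst case to reduce the gradient or the objective gap by a fixed factor, even with free line searches.
- In the same range, a method without line search reduces the gradient by a fixed factor in every $O(T)$ outer loops.
- Over all $m$ and $b$, the optimal work for such a reduction is $\Theta(n+n^{2/3}\kappa^{5/9}+n^{1/2}\kappa^{2/3})$.

The last term of (1.2) involves no sampling. It is an analogue of the bound in [2], and we claim no novelty for its exponent. The contributions of this paper are the two terms that depend on $b$, an algorithm that attains all the terms simultaneously, and the resulting optimal work and batch size.

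Section 2 describes the class of methods, and Section 3 states the results and the algorithm. Section 4 proves the upper bound. Section 5 gives the worst-case examples and selects the parameters, and Section 6 concludes.

## 2. Variance Reduction with Bounded Estimates

Throughout, $n\ge2$, the minimizer is $w_*\neq w_0$, and $\pi_\phi(x)=\phi(x)-\phi(w_*)$. Constants implied by $O$, $\Omega$ and $\Theta$ are absolute. A *problem* is an instance of (1.1) in any dimension, with a starting point $w_0$, that satisfies Assumption 1 of [14]:

**Assumption 1.** Each $\phi_i$ is twice continuously differentiable, and
$$\gamma I\preceq\nabla^2\phi_i(x)\preceq\Gamma I\quad\text{for all }x. \tag{2.3}$$

We write $\kappa=\Gamma/\gamma$ and suppose that $\kappa\ge2$. We also write $\phi_Q=|Q|^{-1}\sum_{i\in Q}\phi_i$.

**Definition 2.1.** Fix $m\ge1$ and $1\le b\le n$. An *SVRG-type method* performs the following steps for $k=0,1,\dots$

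1. Compute $v_k=\nabla\phi(w_k)$, and put $x_{k,0}=w_k$ and $g_{k,0}=v_k$.
2. For $t=1,\dots,m$, choose $x_{k,t}$ so that $x_{k,t}-w_0$ lies in the span of all component gradients evaluated so far in steps 1 and 2. Then draw a uniformly random set $Q$ of $b$ indices, independently of the past, and compute
$$g_{k,t}=\nabla\phi_Q(x_{k,t})-\nabla\phi_Q(w_k)+v_k. \tag{2.4}$$
3. Draw $t_k\in\{0,\dots,m\}$ from a fixed distribution, independently of the past, and put $w_{k+1}=x_{k,t_k}$.

The choice of $x_{k,t}$ may be randomized and may use complete knowledge of the $\phi_i$. Thus all spectral parameters, conjugate parameters, restarts and step sizes are allowed, including line searches on $\phi$ or on a separate minibatch. Step 3 covers both options in [14]: Option I is $t_k=m$, and Option II takes $t_k$ uniform on $\{0,\dots,m-1\}$.

**Assumption $\mathrm B_M$.** For a constant $M\ge1$,
$$\mathbb E\|g_{k,t}\|^2\le M\|\nabla\phi(w_0)\|^2\qquad(k\ge0,\ 1\le t\le m). \tag{2.5}$$

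In [5, 14], each outer loop begins with the last estimate of the preceding loop. Their assumption $\|g_t\|^2\le\mu\|g_{t-1}\|^2$ therefore implies $\mathrm B_1$.

**Remark 2.1.** Our setting differs from the printed algorithm of [14] in two ways.

First, that algorithm uses one minibatch both to find a point and to estimate the gradient there, while its analysis uses the unbiasedness identity [14, (4.16)]. Drawing the minibatch after the point makes this identity valid. Our theorems do not cover the reuse of a minibatch.

Second, stepwise decrease with bounded step sizes $\alpha_t\le\bar\alpha$ cannot hold almost surely in all outer loops of that algorithm under Option II. For every $k$, there is a positive probability that $w_k=w_0$. The inherited estimate $l_k$ satisfies $\|l_k\|^2\le\mu^{km}\|\nabla\phi(w_0)\|^2$, and on this event the next estimate satisfies
$$\|\nabla\phi(w_0)\|-\Gamma\bar\alpha\|l_k\|\le\|g_1\|\le\|l_k\|.$$
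This is impossible for large $k$. Some weakening of the assumption is therefore necessary.

## 3. Main result

The number $T$ is given by (1.2).

**Theorem 3.1.** *Let $m\ge2$, $mb\le n$ and $M\ge1$. There is a problem on which every SVRG-type method satisfying $\mathrm B_M$ has*
$$\mathbb E\,\pi_\phi(w_k)\ge\tfrac14\pi_\phi(w_0)\quad\text{and}\quad\mathbb E\|\nabla\phi(w_k)\|^2\ge\tfrac18\|\nabla\phi(w_0)\|^2 \tag{3.6}$$
*for all $k\le T/(1536\sqrt M)$.*

**Theorem 3.2.** *Let $m\ge2$ and $mb\le n$. There are an integer $P=O(T)$ and an SVRG-type method with Option II such that, on every problem,*
$$\mathbb E\|g_{k,t}\|^2\le2\cdot16^{-\lfloor k/P\rfloor}\|\nabla\phi(w_0)\|^2,\qquad \mathbb E\|\nabla\phi(w_{jP})\|^2\le16^{-j}\|\nabla\phi(w_0)\|^2 \tag{3.7}$$
*for all $k,j\ge0$ and $0\le t\le m$. The method uses no information about the problem other than $\gamma$, $\Gamma$ and the vectors $g_{k,t}$.*

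Let $\mathcal W(n,\kappa)$ be the least value of $P(n+2mb)$, over all $m\geq 1$, $b\le n$ and $P$, for which some SVRG-type method satisfies, on every problem, both $\mathrm B_2$ and
$$\mathbb E\|\nabla\phi(w_P)\|^2\le\tfrac1{16}\|\nabla\phi(w_0)\|^2.$$

**Theorem 3.3.** *For all $n\ge2$ and $\kappa\ge2$,*
$$\mathcal W(n,\kappa)=\Theta\big(n+n^{2/3}\kappa^{5/9}+n^{1/2}\kappa^{2/3}\big). \tag{3.8}$$

The method of Theorem 3.2 is Algorithm 1 with random delays and restarts, which are added at the end of Section 4. Put
$$\bar\kappa=\frac{(m+b)\kappa}{b},\qquad\omega=\frac{m^2}{m+b},\qquad s=\max\Big\{1,\ \min\big\{\bar\kappa^{1/3},(\bar\kappa/\omega)^{1/2}\big\}\Big\}. \tag{3.9}$$
The other two parameters are chosen as follows.

- **Case A:** if $8s\le m$ and $b\ge224m$, take $\lambda=0$ and $\tau=1/(8s)$.
- **Case B:** otherwise, take $\lambda=8m/b$ and $\tau=1/\max\{m,8s\}$.

---

**Algorithm 1: Damped momentum with variance reduction**

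Initialize $z=w_0$, $p=\nabla\phi(w_0)$ and $m'=\lfloor m/2\rfloor$. For $k=0,1,\dots$:

1. Compute $v_k=\nabla\phi(w_k)$ and set $(z_0,p_0)=(z,p)$.
2. For $t=1,\dots,m'$, perform an *active step*:
   - set $h_t=1/(m-t+1)$ and $x_{k,t}=\dfrac{z_{t-1}+\lambda h_tw_k-sp_{t-1}/\Gamma}{1+\lambda h_t}$;
   - compute $g_{k,t}$ by (2.4);
   - set $z_t=x_{k,t}-(g_{k,t}-p_{t-1})/\Gamma$ and $p_t=p_{t-1}+\tau(g_{k,t}-p_{t-1})$.
3. For every other $t$, set $x_{k,t}=w_k$, so that $g_{k,t}=v_k$.
4. Draw $t_k$ uniformly from $\{0,\dots,m-1\}$ and set $w_{k+1}=x_{k,t_k}$.
5. If $1\le t_k\le m'$, set $(z,p)=(z_{t_k},p_{t_k})$. Otherwise set $(z,p)=(z_{m'},p_{m'})$.

---

The term $\lambda h_tw_k$ is the negative momentum of Katyusha [1]. Steps 3–5 let us analyze Option II as a loopless method in the sense of [9]. Case A resembles the scheme of [12], with the momentum carried across outer loops.

## 4. Convergence Analysis

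By rescaling, we assume in this section that $\Gamma=1$, $\gamma=1/\kappa$ and $\|\nabla\phi(w_0)\|=1$. Define
$$\ell_x(y)=\phi(x)+\langle\nabla\phi(x),y-x\rangle,\qquad D(y,x)=\phi(y)-\ell_x(y).$$
Let $F(x)=(\nabla\phi_i(x))_{i=1}^n$, with the norm $\|F\|_n^2=\frac1n\sum_i\|F_i\|^2$. Averaging the standard inequalities for smooth convex functions [11, Theorem 2.1.5] over the components gives
$$\tfrac12\|F(y)-F(x)\|_n^2\le D(y,x)\le\tfrac12\|y-x\|^2. \tag{4.10}$$

Call active step $t$ of loop $k$ *retained* if $t_k\notin\{1,\dots,t-1\}$. This event is independent of $g_{k,t}$ and has probability $(m-t+1)/m\ge1/2$. Given that the step is retained, the event $t_k=t$ has probability $h_t\in[1/m,2/m]$.

The retained steps of all loops, listed in order, therefore form the Markov chain
$$\begin{gathered}x=\frac{z+\lambda hw-sp}{1+\lambda h},\qquad z^+=x-(g-p),\qquad p^+=p+\tau(g-p),\\ w^+=\begin{cases}x&\text{with probability }h,\\ w&\text{otherwise.}\end{cases}\end{gathered} \tag{4.11}$$
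Here $h\in[1/m,2/m]$ is determined by the past, and the choice of $w^+$ is independent of the minibatch.

Let $\mathbb E_+$ denote expectation over one step of the chain. Put $G=\nabla\phi(x)$, $r=G-p$ and $\zeta=g-G$. Then $\mathbb E_+\zeta=0$, and
$$\nu:=\mathbb E_+\|\zeta\|^2\le\frac1b\|F(x)-F(w)\|_n^2\le\frac2bD(w,x). \tag{4.12}$$

We use a family of potentials indexed by $\sigma\in[0,\tau/2]$. Each is built from an affine minorant $\ell$ of $\phi$, updated by
$$\ell^+=(1-\sigma)\ell+\sigma\ell_x.$$
This is the aggregate linearization of bundle methods [8], used here only in the analysis. For $\sigma>0$, start from $\ell=\ell_{w_0}$ and put $H_1=(1-\sigma)s/\sigma$. For $\sigma=0$, take $\ell\equiv\phi(w_*)$ and $H_1=0$. With $q=\nabla\ell$ and $B=\phi-\ell\ge0$, define
$$V_\sigma=B(z)+\lambda B(w)+\frac{H_1}2\|q\|^2+\frac{H_2}2\|p-q\|^2,\qquad H_2=\frac{s+1-s\sigma}{\tau-\sigma}.$$
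These potentials are nonnegative. Since $\pi_\phi(w_0)\le\kappa/2$, their initial values satisfy
$$V_\sigma\le\frac s{2\sigma}\quad(\sigma>0),\qquad V_0\le\frac{(1+\lambda)\kappa}2+\frac s\tau. \tag{4.13}$$

**Lemma 4.1.** *If $s\ge1$, $0<\tau\le1/(8s)$ and $0\le\sigma\le\tau/2$, then*
$$\mathbb E_+V_\sigma^+\le V_\sigma-\sigma\big(B(z)+D(z,x)\big)-\frac s2\|p-q\|^2-\frac14\|r\|^2-\lambda(h-\sigma)D(w,x)+\nu. \tag{4.14}$$

*Proof.* For every $y$,
$$B(y)=B(x)+\langle G-q,y-x\rangle+D(y,x).$$
By (4.11), $(z-x)+\lambda h(w-x)=sp$. Hence
$$(1+\lambda h)B(x)=B(z)+\lambda hB(w)-s\langle G-q,p\rangle-D(z,x)-\lambda hD(w,x).$$
We also have
$$\mathbb E_+B(z^+)=B(x)-\langle G-q,r\rangle+\mathbb E_+D(z^+,x),\qquad \mathbb E_+B(w^+)=(1-h)B(w)+hB(x).$$
Let $A=B(z)+\lambda B(w)$. Since $B^+=(1-\sigma)B+\sigma D(\cdot,x)$, these identities give
$$\mathbb E_+A^+=(1-\sigma)\big[A-D(z,x)-\langle G-q,sp+r\rangle\big]-\lambda(h-\sigma)D(w,x)+\mathbb E_+D(z^+,x). \tag{4.15}$$
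By (4.10), the last term is at most $\frac12(\|r\|^2+\nu)$.

Put $e=p-q$, so that $G-q=r+e$. From $q^+=q+\sigma(r+e)$ we obtain
$$\frac{H_1}2\big(\|q^+\|^2-\|q\|^2\big)=(1-\sigma)s\Big[\langle r+e,q\rangle+\frac\sigma2\|r+e\|^2\Big]. \tag{4.16}$$
This also holds for $\sigma=0$, where both sides vanish. Moreover $e^+=(1-\sigma)e+(\tau-\sigma)r+\tau\zeta$, so
$$\mathbb E_+\|e^+\|^2-\|e\|^2\le2(1-\sigma)(\tau-\sigma)\langle r,e\rangle+(\tau-\sigma)^2\|r\|^2+\tau^2\nu. \tag{4.17}$$

Add (4.15), (4.16) and $H_2/2$ times (4.17). The inner products in the first two combine to $-(1-\sigma)\langle r+e,se+r\rangle$. The total coefficient of $\langle r,e\rangle$ is therefore
$$(1-\sigma)\big[-(s+1)+s\sigma+H_2(\tau-\sigma)\big]=0.$$
Since $\sigma\le1/16$ and $(s+1)\tau\le1/4$, the other coefficients are at most
$$\begin{aligned}
\|e\|^2:&\quad-(1-\sigma)(1-\sigma/2)s\le-s/2,\\
\|r\|^2:&\quad-\tfrac12+\sigma+\tfrac12s\sigma+\tfrac12(s+1)(\tau-\sigma)\le-\tfrac14,\\
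\nu:&\quad\tfrac12+(s+1)\tau\le1.
\end{aligned}$$
Finally, $A\ge B(z)$ and $1-\sigma\ge\sigma$, which yields (4.14). $\square$

For a quantity $Y$ attached to each step of the chain, let $\Sigma[Y]$ be its expected sum over the first $N$ steps. These sums are finite, and none of the bounds below depends on $N$.

**Lemma 4.2.** *In Case A, $\Sigma[\nu]\le224sm^2/b$. In Case B, $\Sigma[\nu]\le s/\tau$.*

*Proof.* In Case B, take $\sigma=\tau/2\le1/(2m)$. Then $\lambda(h-\sigma)\ge4/b$, so by (4.12) the last two terms of (4.14) add up to at most $-\nu$. Summing and using (4.13) proves the claim.

In Case A, take $\sigma=1/(2m)\le\tau/2$. Define $\bar F$ by the initial value $F(w_0)$ and the update $\bar F^+=(1-\sigma)\bar F+\sigma F(x)$. Put
$$X=\|F(x)-\bar F\|_n^2,\qquad R=\|F(w)-\bar F\|_n^2.$$
The averages $\bar F$ and $\ell$ have the same weights. Jensen's inequality and (4.10) therefore give $\|F(z)-\bar F\|_n^2\le2B(z)$, and hence $X\le4(B(z)+D(z,x))$. Summing (4.14), we obtain
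$$\Sigma[X]\le8m\big(sm+\Sigma[\nu]\big). \tag{4.18}$$

Next, $\|F(w)-\bar F^+\|_n^2\le(1+\sigma)(R+\sigma X)$ and $\|F(x)-\bar F^+\|_n^2\le X$. Thus
$$\mathbb E_+R^+\le(1-h)(1+\sigma)(R+\sigma X)+hX\le\Big(1-\frac1{2m}\Big)R+\frac3mX.$$
Initially $R=0$, so $\Sigma[R]\le6\Sigma[X]$. By (4.12), $\nu\le2(X+R)/b$. Together with (4.18), this gives
$$\Sigma[\nu]\le\frac{14}b\Sigma[X]\le\frac{112m}b\big(sm+\Sigma[\nu]\big).$$
The claim follows because $112m/b\le1/2$. $\square$

**Theorem 4.1.** *For Algorithm 1, let $S_k=\frac1m\sum_{t=1}^{m'}\mathbb E\|g_{k,t}\|^2$. There is an absolute constant $C$ such that*
$$\sum_{k\ge0}\big(\mathbb E\|v_k\|^2+2S_k\big)\le CT\,\|\nabla\phi(w_0)\|^2. \tag{4.19}$$

*Proof.* In both cases $\lambda(h-\tau/2)\ge0$. Summing (4.14) with $\sigma=\tau/2$ and with $\sigma=0$ gives, respectively,
$$\frac14\Sigma[\|r\|^2]\le\frac s\tau+\Sigma[\nu],\qquad \frac s2\Sigma[\|p\|^2]\le\frac{(1+\lambda)\kappa}2+\frac s\tau+\Sigma[\nu].$$
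Since $\mathbb E_+\|g\|^2\le2\|p\|^2+2\|r\|^2+\nu$ and $s\ge1$,
$$\Sigma[\|g\|^2]\le\frac{2(1+\lambda)\kappa}s+\frac{12s}\tau+13\Sigma[\nu].$$

We have $(1+\lambda)\kappa\le8\bar\kappa$. In Case A, $s/\tau=8s^2$ and $m^2/b\le2\omega$. In Case B, either $s/\tau=8s^2$, or else $b<224m$ and $s/\tau=sm\le225s\omega$. Lemma 4.2 and (3.9) now give
$$\Sigma[\|g\|^2]=O\big(\bar\kappa/s+s^2+s\omega\big)=O\big(m+\sqrt{\bar\kappa\omega}+\bar\kappa^{2/3}\big)=O(mT).$$
The last step uses $\bar\kappa\omega=\kappa m^2/b$ and $\bar\kappa^{2/3}\le\kappa^{2/3}+(\kappa m/b)^{2/3}$.

Let $N\to\infty$. Each active step is retained with probability at least $1/2$, independently of its estimate, so $\sum_kS_k=O(T)$. Finally, $m'/m\ge1/3$, and unbiasedness gives
$$\mathbb E\|v_{k+1}\|^2\le\tfrac23\mathbb E\|v_k\|^2+S_k.$$
Hence $\sum_k\mathbb E\|v_k\|^2\le3+3\sum_kS_k=O(T)$. $\square$

It remains to turn the bound on the sum into a bound on each estimate.

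*Proof of Theorem 3.2.* Let $P=\lceil16CT\rceil$, and define a block of $P$ outer loops as follows. Draw $\Delta$ uniformly from $\{0,\dots,P-1\}$. During the first $\Delta$ loops, put every inner point at $w_0$. Then run Algorithm 1 for $P-\Delta$ loops.

In each of these later loops, shift the positions of the $m'$ active steps by an independent uniform offset in $\{0,\dots,m-m'-1\}$, and put the snapshot at all other positions. The active positions remain in $\{1,\dots,m-1\}$. Since $t_k$ is uniform, the shift does not change the law of the snapshots or of the active steps. A given active step occupies a given position with probability at most $1/(m-m')\le2/m$.

Write $\hat v_j$ and $S_j$ for the quantities of the undelayed algorithm. For $k<P$ and every $t$, Theorem 4.1 gives
$$\mathbb E\|g_{k,t}\|^2\le1+\frac1P\sum_{j\ge0}\big(\mathbb E\|\hat v_j\|^2+2S_j\big)\le2,\qquad \mathbb E\|v_P\|^2=\frac1P\sum_{j=1}^P\mathbb E\|\hat v_j\|^2\le\frac1{16}.$$
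Start a new block at each of $w_P,w_{2P},\dots$ Applying these two bounds conditionally on the start of each block proves (3.7). $\square$

## 5. Worst-Case Examples

Both examples have $\gamma=1$, $\Gamma=\kappa$, $w_0=0$ and $\|\nabla\phi(0)\|=1$. Other values of $\gamma$ follow by scaling. Put $\Lambda=(\kappa-1)/2\ge\kappa/4$.

In the first example, the variance confines each inner loop to a small neighborhood of its snapshot.

**Proposition 5.1.** *There is a quadratic problem in $\mathbb R^2$ on which every SVRG-type method with $b\le n/2$ that satisfies $\mathrm B_M$ has*
$$\min\Big\{\frac{\mathbb E\,\pi_\phi(w_k)}{\pi_\phi(w_0)},\ \mathbb E\|\nabla\phi(w_k)\|^2\Big\}\ge1-17k\sqrt{\frac{Mb}\kappa}, \tag{5.20}$$
*whatever the value of $m$. In particular, (3.6) holds for $k\le\frac1{23}\sqrt{\kappa/(Mb)}$.*

*Proof.* Let $\lfloor n/2\rfloor$ of the numbers $u_i$ equal $1$ and as many equal $-1$. If $n$ is odd, let the remaining one be $0$. Define
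$$\phi_i(x)=\tfrac12x^TA_ix-x^{(1)},\qquad A_i=I+\Lambda\begin{pmatrix}1/\kappa&u_i/\sqrt\kappa\\u_i/\sqrt\kappa&1\end{pmatrix}.$$
The matrix in parentheses is positive semidefinite with trace at most $2$, so (2.3) holds.

The minibatch mean $u_Q$ has expectation zero, and
$$\mathbb Eu_Q^2=\frac{n-b}{b(n-1)}\cdot\frac{2\lfloor n/2\rfloor}n\ge\frac1{2b}.$$
By (2.4),
$$\|g_{k,t}-\nabla\phi(x_{k,t})\|^2=\frac{\Lambda^2}\kappa\,u_Q^2\,\|x_{k,t}-w_k\|^2.$$
Since $Q$ is independent of the past, $\mathrm B_M$ implies $\mathbb E\|x_{k,t}-w_k\|^2\le32Mb/\kappa$. The same bound holds for $w_{k+1}-w_k$, because $t_k$ is independent of the inner loop. Hence $\mathbb E\|w_k\|\le k\sqrt{32Mb/\kappa}$.

The Hessian of $\phi$ is diagonal, with first entry $\alpha=1+\Lambda/\kappa\le3/2$. Both $\pi_\phi(x)/\pi_\phi(0)$ and $\|\nabla\phi(x)\|^2$ are therefore at least $(1-\alpha x^{(1)})^2\ge1-3\|x\|$. Since $3\sqrt{32}<17$, (5.20) follows. $\square$

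The second example places a sequence of barriers in $a$ of the components. A method learns the direction around a barrier only by evaluating one of these components beyond it. Passing several unknown barriers at once makes the second moment of the estimate large. The scaling of the barriers follows the chain constructions of [2, 3].

**Proposition 5.2.** *Let $m\ge1$, $M\ge1$ and $a,b\in\{1,\dots,n\}$. Put*
$$\rho=\min\Big\{1,\frac{ab}n\Big\},\qquad\chi=\max\Big\{\frac{a^2}{n^2},\frac a{nb}\Big\}.$$
*There is a problem on which every SVRG-type method satisfying $\mathrm B_M$ obeys (3.6) for all*
$$k\le\frac{(\chi\kappa^2/M)^{1/3}}{128(m\rho+1)}. \tag{5.21}$$

*Proof.* We may suppose that the right side of (5.21) is at least $1$. Let $J=\lfloor(\chi\kappa^2/M)^{1/3}/16\rfloor$. Every $k$ in (5.21) then satisfies $J\ge4k(m\rho+1)$.

Put $\epsilon=J^{-1/2}$ and $\delta=\epsilon/(16J)$. Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(y)=\min\{1,y/\delta\}$ for $y\ge0$. Note that $\psi'(y)\ge\delta$ for $y\ge2\delta$. For $x=(x^{(0)},\dots,x^{(J)})$, define
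$$\phi_i(x)=\tfrac12\|x\|^2-x^{(0)}+\mathbf 1_{\{i\le a\}}\,\Lambda\sum_{j=1}^J\psi\Big(\epsilon\Big(x^{(0)}-\frac j{8J}\Big)-x^{(j)}\Big). \tag{5.22}$$
The vectors $\epsilon e_0-e_j$ have Gram matrix $I+\epsilon^2\mathbf 1\mathbf 1^T$, whose norm is $2$. Hence (2.3) holds. Also $\phi(0)=0$ and $\nabla\phi(0)=-e_0$.

*Progress requires passing every barrier.* At the point $\frac12(1,\epsilon,\dots,\epsilon)$, all the terms in $\psi$ vanish and $\phi=-1/4$. Thus $\phi(w_*)\le-1/4$. If $x^{(0)}\le1/8$, then $\phi(x)>-1/8\ge\phi(w_*)/2$, and so
$$\pi_\phi(x)\ge\tfrac12\pi_\phi(0),\qquad\|\nabla\phi(x)\|^2\ge2\pi_\phi(x)\ge\tfrac14. \tag{5.23}$$

*Few unknown barriers are passed at a time.* Call $j\in\{1,\dots,J\}$ *exposed* once the gradient of a component $i\le a$ has been evaluated at a point with $x^{(0)}>j/(8J)$. By induction and the span condition, coordinate $j$ of every iterate and every evaluated gradient is zero until $j$ is exposed.

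Let $U_{k,t}$ count the indices $j$ that are unexposed when $x_{k,t}$ is chosen and satisfy $j/(8J)<x_{k,t}^{(0)}$. We put $U_{k,0}=0$, since computing $v_k$ exposes all such indices at $w_k$. For $t\ge1$ and each counted index,
$$g_{k,t}^{(j)}=-\vartheta\Lambda\,\psi'\Big(\epsilon\Big(x_{k,t}^{(0)}-\frac j{8J}\Big)\Big),\qquad\vartheta=\frac{|Q\cap\{1,\dots,a\}|}b.$$
For all counted indices except the largest, the argument of $\psi'$ exceeds $\epsilon/(8J)=2\delta$.

We have $\mathbb E\vartheta=a/n$, and $b\vartheta$ is a nonnegative integer. Hence $\mathbb E\vartheta^2\ge\chi$ and $\mathbb P(\vartheta>0)\le\rho$. Since $\vartheta$ is independent of $U_{k,t}$,
$$M\ge\mathbb E\|g_{k,t}\|^2\ge\chi\Lambda^2\delta^2\,\mathbb E(U_{k,t}-1)_+\ge\frac{\chi\kappa^2}{4096J^3}\,\mathbb E(U_{k,t}-1)_+.$$
The choice of $J$ now gives $\mathbb EU_{k,t}\le2$.

*Counting exposures.* Inner step $t$ exposes $U_{k,t}\mathbf 1_{\{\vartheta>0\}}$ indices, which is at most $2\rho$ in expectation. The next full gradient exposes at most $U_{k,t_k}$ indices, which is at most $2$ in expectation because $t_k$ is independent of the inner loop. After $v_k$ has been computed, the expected number of exposed indices is therefore at most $2k(m\rho+1)\le J/2$.

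If $w_k^{(0)}>1/8$, all $J$ indices are exposed. By Markov's inequality, this has probability at most $1/2$. Now (5.23) gives (3.6). $\square$

### 5.1. Parameter Selection

Table 1 lists three choices of $a$ in Proposition 5.2.

**Table 1.** Ranges of $k$ in which (3.6) holds.

| Choice of $a$ | $m\rho+1$ at most | $\chi$ at least | Range of $k$ |
|---|---|---|---|
| $a=n$ | $2m$ | $1$ | $k\le\frac1{256m}(\kappa^2/M)^{1/3}$ |
| $a=\lceil n/(mb)\rceil$, if $mb\le n$ | $3$ | $1/(mb^2)$ | $k\le\frac1{384}\big(\kappa^2/(Mmb^2)\big)^{1/3}$ |
| $a=1$, if $mb>n$ | $2mb/n$ | $1/(nb)$ | $k\le\frac n{256mb}\big(\kappa^2/(Mnb)\big)^{1/3}$ |

*Proof of Theorem 3.1.* The hypotheses imply $b\le n/2$. One of the four terms of (1.2) is at least $T/4$. If it is the first, only $k=0$ is in the stated range. For the second, third or fourth term, use Proposition 5.1, the second row of Table 1 or its first row, respectively. $\square$

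*Proof of Theorem 3.3.* Take a method admitted in the definition of $\mathcal W$, and let $W=P(n+2mb)\ge n$. The second inequality in (3.6) fails at $k=P$, so $P$ lies beyond each applicable range above, with $M=2$. For an absolute constant $c>0$, this gives
$$W\ge cb\kappa^{2/3},\qquad W\ge cn\Big(\frac{\kappa^2}{nb}\Big)^{1/3},\qquad W\ge cn\sqrt{\frac\kappa b}\quad\text{if }b\le\frac n2. \tag{5.24}$$
The middle bound uses the second row of Table 1 and $W\ge nP$ when $mb\le n$. Otherwise it uses the third row and $W\ge mbP$.

The first bound times the cube of the second gives $W^4\ge c^4n^2\kappa^{8/3}$. If $b\le n/2$, the first bound times the square of the third gives $W^3\ge c^3n^2\kappa^{5/3}$. If $b>n/2$, the first bound alone gives the stronger estimate $W\ge cn\kappa^{2/3}/2$. This proves the lower bound in (3.8).

For the upper bound, let
$$b_*=\max\{n^{1/2},n^{2/3}\kappa^{-1/9}\},\qquad b=\min\{\lfloor n/2\rfloor,\lceil b_*\rceil\},\qquad m=\lfloor n/b\rfloor.$$
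Then $b=\Theta(b_*)$, $m\ge2$ and $n/2\le mb\le n$. By Theorem 3.2, the work is
$$O(nT)=O\big(n+n\sqrt{\kappa/b_*}+n^{2/3}\kappa^{2/3}b_*^{-1/3}+b_*\kappa^{2/3}\big).$$
Substituting $b_*$ gives (3.8). $\square$

### 5.2. Results and Discussion

Table 2 shows the three regimes of Theorem 3.3. In the last two, (5.24) shows that the stated order of $b$ is necessary for optimal work.

**Table 2.** Optimal work under $\mathrm B_2$, up to constants.

| Condition number | Work | Batch size |
|---|---|---|
| $\kappa\le n^{3/5}$ | $n$ | $n^{2/3}\kappa^{-1/9}$ suffices |
| $n^{3/5}\le\kappa\le n^{3/2}$ | $n^{2/3}\kappa^{5/9}$ | $n^{2/3}\kappa^{-1/9}$ |
| $\kappa\ge n^{3/2}$ | $n^{1/2}\kappa^{2/3}$ | $n^{1/2}$ |

The batch size $\sqrt n$ used in the experiments of [5, 14] is thus of optimal order in our model when $\kappa\ge n^{3/2}$.

**Comparison with SVRG.** Plain SVRG satisfies Definition 2.1 and reaches the same gradient accuracy with work $O((n+\kappa)\log\kappa)$ [6]. At $\kappa=n$, this is $O(n\log n)$, whereas every method satisfying $\mathrm B_2$ needs $\Omega(n^{11/9})$. The gap is polynomial whenever $\kappa=n^a$ with $3/5<a<3/2$.

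**The contraction factor.** Suppose that an SVRG-type method with $b\le n/2$ satisfies $\mathrm B_1$ and $\mathbb E\pi_\phi(w_k)\le\xi^k\pi_\phi(w_0)$ on the quadratic of Proposition 5.1. Taking $k=1$ in (5.20) gives
$$\xi\ge1-17\sqrt{b/\kappa}\qquad\text{for every }m.$$
When $b\ll\kappa$, no choice of spectral parameter, conjugate parameter or step size in this class can therefore give $\xi=O(1/m)$.

**Geometric decay of the estimates.** Let $m\ge2$ and $mb\le n$. Let $\xi_*$ be the infimum of the $\xi\in(0,1]$ for which some SVRG-type method guarantees
$$\mathbb E\|g_{k,t}\|^2\le32\,\xi^k\|\nabla\phi(w_0)\|^2\qquad(k\ge0,\ 0\le t\le m)$$
on every problem. Theorem 3.2 gives $\xi_*\le16^{-1/P}$. Theorem 3.1 with $M=32$ gives $32\xi_*^k\ge1/8$ at $k=\lfloor T/(1536\sqrt{32})\rfloor$. Hence $1-\xi_*=\Theta(1/T)$.

## 6. Conclusion

We have determined, up to absolute constants, the cost of a constant-factor gradient reduction for SVRG-type methods whose estimates stay bounded in mean square. The optimal number of outer loops is (1.2) when $m\ge2$ and $mb\le n$, and the optimal work is (3.8). The assumption that the estimates do not grow is therefore a substantial restriction: for a range of condition numbers, it makes every method in the class slower than plain SVRG in the worst case.

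The lower bounds concern the initial reduction of the error, and geometric bounds with a fixed prefactor. They do not limit the asymptotic rate. Algorithm 1 is designed to establish tightness, and we make no claim about its practical performance. Adaptive batch sizes, snapshots chosen after inspecting the inner loop, and line searches on the minibatch of the next estimate lie outside Definition 2.1 and are not treated here.
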